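# Reducing Degree-corrected Stochastic Block Models to Stochastic Block Models when Degrees Are at Least Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the unknown degree parameters of a degree-corrected stochastic block model can be removed from the data. A linear-time randomized algorithm, told nothing about the communities, deletes some edges and reports estimates of the degree parameters. Up to a vanishing total variation error, the remaining network follows a degree-corrected model with the same communities and a slightly perturbed block matrix, and the reported estimates are its *true* degree parameters. Further deletion gives an ordinary stochastic block model.

These results require every expected degree to exceed a large multiple of $\log n$, where $n$ is the number of nodes. They hold at all densities for Poisson edges, and for Bernoulli edges with probabilities $o(n^{-1/2}/\log n)$. For Poisson edges and minimum expected degree $d$, the first stage deletes a fraction of order $\sqrt{\log n/d}$ of the edges, which is worst-case optimal among deletion procedures. When degrees are $o(\log n)$, no randomized map takes all two-community degree-corrected models to assortative block models with the same labels and comparable degrees. We apply the reduction to selecting and testing the number of communities.

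## 1 Introduction

In most observed networks, nodes differ both in whom they connect to and in how many connections they make. Community detection concerns the first kind of variation. The second is a nuisance, with one parameter per node.

The stochastic block model (SBM) of Holland et al. (1983) ignores this nuisance, and the degree-corrected stochastic block model (DCSBM) of Karrer and Newman (2011) includes it. Theory is usually developed for the SBM and then rebuilt for the DCSBM. This has been done for spectral clustering (Qin and Rohe, 2013; Jin, 2015), for exact recovery (Lei and Zhu, 2017; Su et al., 2020) and for minimax rates (Gao et al., 2018).

Selecting the number of communities $K_0$ shows how costly the rebuilding can be. The likelihood theory of Wang and Bickel (2017) needs degrees above $n^{1/2}\log n$ in the DCSBM. The guarantees of Chen and Lei (2018) and Yan et al. (2018) concern the SBM only. Ma, Su and Zhang (2021) trace the difficulty to the slow convergence of the estimated degree parameters. They reach degrees of order $\log n$ with a pseudo likelihood ratio in which these estimates cancel, but they do not obtain its distribution under over-fitting. Later work gives an optimal phase transition (Jin et al., 2023), consistent penalized selection (Cerqueira et al., 2024) and calibrated tests (Zhang and Amini, 2023; Wu et al., 2026). Each of these results treats particular statistics.

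We ask whether the cancellation found by Ma, Su and Zhang can be performed on the network itself, so that it serves every statistic at once. Suppose that all expected degrees exceed a large multiple of $\log n$. Suppose also that edges are Poisson, or Bernoulli with probabilities $o(n^{-1/2}/\log n)$. We prove the following.

1. One can delete edges so that what remains is, up to vanishing total variation error, a DCSBM with *known* degree parameters, the same labels and a slightly perturbed block matrix. The deleted fraction vanishes if the minimum degree is of larger order than $\log n$. No further condition on $K_0$, community sizes, rank, eigenvalues or signal strength is needed.
2. A second round of deletion gives an ordinary SBM. For bounded $K_0$ the perturbation is contiguous, so any high-probability guarantee for the unperturbed SBM applies to the output.
3. When the labels can be recovered exactly under the null hypothesis, every statistic of the output has an asymptotically exact permutation $p$-value. This includes the over-fitted pseudo likelihood ratio.

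We also prove converses. The deleted fraction has the best possible order in the Poisson model. At degrees $o(\log n)$, a reduction to assortative SBMs with the same labels and comparable degrees is impossible, even with unlimited computation. The degree condition of Ma, Su and Zhang thus has exactly the order at which degree correction becomes removable.

Several ingredients are classical. Conditioning on row sums to cancel degree parameters is used by Amini et al. (2013) and Zhang and Amini (2023). Subsampling rows to a chosen depth is rarefaction (Hurlbert, 1971), and our two passes resemble two steps of proportional fitting (Deming and Stephan, 1940). Splitting heavy elements is standard in distribution testing (Diakonikolas and Kane, 2016). Reductions in total variation go back to Le Cam (1964), and Brennan et al. (2018) develop them for planted problems. To our knowledge, it has not been shown before that estimated degree parameters can be made exact while the edges of an undirected network stay independent.

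Section 2 gives the algorithms, Section 3 the theory, and Section 4 some open questions. All proofs are in the Supplemental Materials.

*Notation.* We write $\mathrm{Poi}(\lambda)$ for the Poisson law and $\mathrm{Poi}_\lambda(\ell)$ for its mass at $\ell$. Total variation distance and Kullback–Leibler divergence are TV and KL. Laws $\mathbb P_n$ are contiguous to $\mathbb Q_n$ if $\mathbb Q_n(E_n)\to0$ implies $\mathbb P_n(E_n)\to0$. The vector of ones is $\iota$, and "w.p.a.1" means with probability approaching one. Positive constants $C,c$ may change between lines. They are absolute, except in the proofs of Theorems 3.5 and 3.7.

## 2 Methodology

### 2.1 Degree-corrected SBM

Let $P$ be a symmetric nonnegative $n\times n$ matrix with positive row sums $d_i=\sum_{j=1}^nP_{ij}$. We consider two networks $A$ with mean $P$ and independent edges.

- The *Poisson network* has $\mathrm{Poi}(P_{ij})$ edges between $i<j$ and $\mathrm{Poi}(P_{ii}/2)$ loops at $i$. This is the version of Karrer and Newman (2011).
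- The *Bernoulli network* joins $i<j$ with probability $P_{ij}$ and has no loops. This is the version of Ma, Su and Zhang (2021). Any derived mean exceeding one is truncated at one.

The network follows a DCSBM if $P_{ij}=\theta_i\theta_jB_{z_iz_j}$ for fixed labels $z_i\in\{1,\dots,K_0\}$. It follows an SBM if all $\theta_i=1$. Define
$$M_{ij}=\frac{P_{ij}}{d_id_j},\qquad d_{\min}=\min_id_i,\qquad \rho=\max_{i,j}P_{ij},\qquad \kappa=\sum_{i,j}\frac{P_{ij}^2}{d_id_j}.$$
In a DCSBM, $M_{ij}$ depends on $i,j$ only through $z_i,z_j$. We may therefore take the $d_i$ as degree parameters and $M$ as block matrix. The pseudo likelihood ratio is built from estimates of this matrix. Moreover $\kappa\le K_0$, because $(P_{ij}/\sqrt{d_id_j})$ has spectral norm one and rank at most $K_0$.

### 2.2 Removal of the degree parameters

An oracle knowing the $d_i$ could retain each edge $\{i,j\}$ with probability $d_{\min}^2/(d_id_j)$ and obtain an SBM. Substituting independent estimates shifts each expected degree by a constant number of standard deviations in typical cases, and $n$ such shifts are easy to detect. We instead alter the network so that the estimates become correct.

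> **Algorithm 1: Making the degree parameters known**
>
> **input:** a network $A$ and $\epsilon\in(0,1/10]$. Put $a=1-\epsilon$.
>
> 1. Turn each edge into an arrow, with direction chosen by a fair coin.
> 2. Retain each arrow with probability $a$. Let $R_i$ count the arrows leaving $i$, and put $\hat d_i=2R_i/a$.
> 3. For each $i$, draw $U_i\sim\mathrm{Poi}(aR_i)$. Retain a uniformly chosen set of $\min(U_i,R_i)$ arrows leaving $i$.
> 4. Retain each arrow with probability $a$. Let $N_j$ count the arrows entering $j$.
> 5. For each $j$, draw $V_j\sim\mathrm{Poi}(a^3R_j)$. Retain a uniformly chosen set of $\min(V_j,N_j)$ arrows entering $j$.
>
> **output:** $\hat d$ and the undirected network $\tilde A$ of the remaining arrows.

> **Algorithm 2: Equalizing the degree parameters**
>
> **input:** $(\hat d,\tilde A)$ and a level $t$.
>
> Retain each edge $\{i,j\}$ with probability $\min(1,t/\hat d_i)\min(1,t/\hat d_j)$.
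>
> **output:** the remaining network $G$.

All random choices are independent, and the expected running time is linear in the numbers of nodes and edges.

To see the idea, consider Poisson edges. Given $R_i$, the heads of the arrows leaving $i$ are independent draws from $(P_{ij}/d_i)_j$, a law in which $\theta_i$ cancels. Keeping a fresh Poisson number of them restores independent counts, with a total mean that we have chosen. Step 5 does the same at the other end of each arrow. The independent deletions in Steps 2 and 4 are needed only in our analysis of Bernoulli edges.

## 3 Theory

### 3.1 Distribution of the output

Put $b_j=\sum_iM_{ij}\hat d_i$ and, with the convention $1/0=0$,
$$\tilde M_{ij}=\frac{M_{ij}}2\Big(\frac1{b_i}+\frac1{b_j}\Big),\qquad \tilde P_{ij}=a^4\hat d_i\hat d_j\tilde M_{ij}.\tag{3.1}$$

**Definition 3.1.** Under the *reference law* $\mathbb Q$, the variables $a\hat d_i/2$ are independent $\mathrm{Poi}(ad_i/2)$. Given $\hat d$, the network $\tilde A$ has mean $\tilde P$ and is of the same type, Poisson or Bernoulli, as $A$.

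In a DCSBM, $b_j$ depends on $j$ only through $z_j$. Under $\mathbb Q$ and given $\hat d$, the network $\tilde A$ is therefore exactly a DCSBM with labels $z$, degree parameters $\hat d$ and block matrix $a^4\tilde M$.

**Theorem 3.1.** *Let $A$ be a Poisson network with any mean $P$. The output $(\hat d,\tilde A)$ of Algorithm 1 can be coupled with a pair $(\hat d,A^*)$ of law $\mathbb Q$ so that*
$$\Pr(\tilde A\ne A^*)\le2\sum_ie^{-c\epsilon^2d_i}.$$
*The expected number of edges in which $\tilde A$ and $A^*$ differ is at most $C\epsilon^{-1}\sum_ie^{-c\epsilon^2d_i}$.*

The second bound remains informative at large constant degrees. For closeness in total variation we impose the following condition.

**Assumption 1.** $d_{\min}\ge C_1\epsilon^{-2}\log n$ for a sufficiently large absolute constant $C_1$.

**Theorem 3.2.** *Let $A$ be a Bernoulli network with any mean $P$ satisfying Assumption 1. The law of $(\hat d,\tilde A)$ is within $C\epsilon^{-1}\sqrt n\,\rho\log n$ of $\mathbb Q$ in total variation.*

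Theorem 3.2 does not follow by Poisson approximation of the input, since a Poisson network with diverging degrees has multiple edges w.p.a.1. The error at one node is at most of order $\rho\log n$, and adding $n$ such bounds gives nothing. The proof uses an entropy contraction to show that the errors add in squares.

**Assumption 2.** If $A$ is a Bernoulli network, then $\sqrt n\,\rho\log n=o(\epsilon)$.

Let $\mathbb Q^0$ be defined like $\mathbb Q$, with $M$ in place of $\tilde M$.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold.*

*(1) W.p.a.1, for all $i,j$,*
$$|\hat d_i/d_i-1|\le\epsilon/8,\qquad(1-5\epsilon)P_{ij}\le\tilde P_{ij}\le P_{ij},\qquad|\tilde M_{ij}-M_{ij}|\le r_nM_{ij},$$
*where $r_n=C(\max_{i,j}M_{ij}\log n)^{1/2}$.*

*(2) If $\kappa=O(1)$, in particular if $K_0$ is bounded, the law of $(\hat d,\tilde A)$ is contiguous to $\mathbb Q^0$.*

We make three comments. First, if $d_{\min}/\log n\to\infty$, and $\sqrt n\rho\log n\to0$ in the Bernoulli case, we may let $\epsilon\to0$. Almost all edges then survive. Second, if all entries of $P$ are of order $d/n$, then $r_n$ is of order $\sqrt{\log n/(nd)}$, far below the relative error $d^{-1/2}$ of $\hat d_i$.

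Third, part (2) is a general adaptation result. Suppose that a procedure is told the degree parameters $w$. Suppose it succeeds w.p.a.1 on networks with mean $a^4w_iw_jM_{ij}$, uniformly over $\max_i|w_i/d_i-1|\le\epsilon$. Then it succeeds w.p.a.1 on $(\hat d,\tilde A)$, whatever its task.

**Theorem 3.4.** *Let $A$ follow a DCSBM with labels $z$, and suppose that Assumptions 1 and 2 hold. In Algorithm 2 take either $t=\min_i\hat d_i$ or a deterministic $t\le ad_{\min}$.*

*(1) The law of $(\hat d,G)$ is within $o(1)$ in total variation of a law under which, given $\hat d$, the network $G$ is an SBM with labels $z$ and block matrix $a^4t^2\tilde M$.*

*(2) If $t$ is deterministic and $\kappa=O(1)$, the law of $G$ is contiguous to the SBM with labels $z$ and block matrix $a^4t^2M$.*

The same statements hold for arbitrary $P$, with "network with mean" in place of "SBM with block matrix". They therefore cover degree-corrected mixed membership and graphon models too.

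A Bernoulli network that is too dense for Assumption 2 can first be thinned by independent deletion, provided Assumption 1 survives. This loses information but preserves the model.

Algorithm 2 discards many edges at hubs. For Poisson edges one can instead give node $i$ exactly $\lfloor\hat d_i/t\rfloor$ copies. Each edge end at $i$ goes to each copy with probability $t/\hat d_i$, and the edge is deleted otherwise. By Poisson thinning, this gives an SBM on the copies with the same block matrix. Each edge survives this step with probability at least $1/4$ when $t\le\min_i\hat d_i$.

### 3.2 Selecting and testing the number of communities

**Assumption 3.** $A$ is a Bernoulli DCSBM with fixed $K_0$ and $B=\rho_nH$, where $H$ is fixed and has positive entries. The community sizes satisfy $n_k/n\to\pi_k>0$. The $\theta_i$ are bounded away from zero and infinity, and $\sum_{i:z_i=k}\theta_i=n_k$.

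This is the setting of Ma, Su and Zhang (2021), without their conditions on rank, eigenvalue gaps and splits. Put $W=H\pi$ and $H^\circ_{kl}=H_{kl}/(W_kW_l)$. The matrix $H^\circ$ has the rank of $H$. Its rows are distinct exactly when no two rows of $H$ are proportional.

In the next theorem, $G$ is computed with $\epsilon=1/10$ and $t=\min_i\hat d_i$. If $\rho_n>n^{-2/3}$, each edge is first retained with a deterministic probability of order $n^{-2/3}/\rho_n$.

**Theorem 3.5.** *Suppose that Assumption 3 holds. Let $\hat K$ be consistent for $K_0$ along every sequence of SBMs with labels $z$ and block matrices $\rho_n'H_n$, where $H_n\to H^\circ$ and $n\rho'_n\ge C_2\log n$. There is a constant $C_3$ such that $n\rho_n\ge C_3\log n$ implies*
$$\Pr(\hat K(G)=K_0)\to1.$$
*If $n_k=n\pi_k$ for all $k$, consistency along the sequences with $H_n\equiv H^\circ$ suffices.*

A selector with such an SBM guarantee needs no separate analysis for degree correction.

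For testing, let $\psi$ be any real statistic of a network and $\hat z$ any estimate of the labels. Form $G_1,\dots,G_L$ independently, each by permuting the above-diagonal entries of $G$ uniformly within every unordered pair of estimated communities, including a community paired with itself. Let $\hat p$ be the rank of $\psi(G)$ from the top among $\psi(G),\psi(G_1),\dots,\psi(G_L)$, divided by $L+1$. Ties are broken at random.

**Theorem 3.6.** *Suppose that the conditions of Theorem 3.4 hold and that $\hat z$ gives the true partition w.p.a.1. Then, uniformly over $\psi$ and $L$, the law of $\hat p$ is within $o(1)$ in total variation of the uniform law on $\{1/(L+1),\dots,1\}$.*

The condition on $\hat z$ is vacuous for the hypothesis $K_0=1$. Sufficient conditions for larger $K_0$ are given in Ma, Su and Zhang (2021, Theorem 3.2). Taking $\psi$ to be their over-fitted pseudo likelihood ratio calibrates that statistic on $G$, with no information about surplus eigenvectors. The theorem concerns level only, and power depends on $\psi$. Karwa et al. (2024) obtain Monte Carlo tests for log-linear degree-corrected models by conditioning on degrees. In the Bernoulli model used here, degrees are not sufficient for $\theta$.

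### 3.3 Necessity of the conditions

A *randomized map* below is any Markov kernel, with no restriction on computation. It may depend on the stated class of models, but not on the member of the class.

**Theorem 3.7.**

*(1) Let $d=d_n\ge1$, and consider Poisson networks with $P_{ij}=d\theta_i\theta_j/n$, $\theta\in[1,2]^n$. Let a randomized map return $\tilde\theta\ge0$ and a subnetwork $\tilde A$ of $A$. Suppose that, uniformly in $\theta$, their law is within $o(1)$ in total variation of one under which, given $\tilde\theta$ and a random scalar $\tilde B$, the network $\tilde A$ is Poisson with mean $\tilde B\tilde\theta_i\tilde\theta_j$. If $\theta$ is uniform on $[1,2]^n$, then w.p.a.1 the fraction of edges deleted is at least*
$$c\min\{1,\sqrt{\log n/d}\}.$$
*If $d=o(\log n)$, this fraction tends to one in probability.*

*(2) Let $1\le d=o(\log n)$ and fix $\gamma\in(0,1)$. Consider Bernoulli networks with $P_{ij}=d\theta_i\theta_j(2+z_iz_j)/n$, where $\theta\in\{1,2\}^n$, $z\in\{\pm1\}^n$, and each community has at least $n/3$ nodes. No randomized map has an output that is, uniformly over this class, within $o(1)$ in total variation of a mixture of Bernoulli SBMs with labels $z$ and block matrices $dF/n$ satisfying*
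$$\gamma\le F_{kl}\le1/\gamma,\qquad\min(F_{++},F_{--})\ge(1+\gamma)F_{+-}.$$

*(3) Let $p\le1/2$ with $\sqrt n\,p\to\infty$, and fix $\gamma\in(0,1/10]$. No randomized map takes every sequence of Bernoulli networks with all $P_{ij}\in[p/2,3p/2]$ to a law contiguous to the Bernoulli network with mean $\gamma n^2p^2M$.*

Part (1) matches Algorithm 1 with $\epsilon=(C_1\log n/d)^{1/2}$. Part (2) allows the map to add edges and the mixing law to depend on $(z,\theta)$. Its obstruction is that the highest-degree nodes of an SBM carry much information about their labels. The input supplies that much information mostly at nodes with large $\theta_i$. Part (3) shows that the exponent in Assumption 2 is optimal for maps that handle arbitrary $P$.

## 4 Conclusion

With degrees above a large multiple of $\log n$, and under a sparsity condition for Bernoulli edges, the degree parameters of a DCSBM can be made known or removed in linear time. The logarithmic order is necessary in the sense of Theorem 3.7.

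We leave three questions open. The first is whether a reduction with vanishing loss exists for dense Bernoulli networks with bounded $K_0$. The second is what happens at degrees $c\log n$ with small $c$. The third is whether one can go below $\log n$ by matching the SBM only up to a relabeling of the nodes, which Theorem 3.7 does not exclude. We have not optimized constants or studied finite-sample performance.

# Supplemental Materials

## A Proofs of the results in Section 3

Throughout, $T_{ij}=P_{ij}/d_i$. Thus $\sum_jT_{ij}=1$, $\sum_id_iT_{ij}=d_j$ and $b_j=\sum_iT_{ji}\hat d_i/d_i$. Let
$$\Omega=\{\max_i|\hat d_i/d_i-1|\le\epsilon/8\}.$$
On $\Omega$ we have $\max_j|b_j-1|\le\epsilon/8$. Under Assumption 1, Chernoff's bound gives $\mathbb Q(\Omega^c)\le n^{-2}$.

### A.1 Proof of Theorem 3.1

We use two standard facts. Independent Poisson counts, given their total, are the tallies of that many i.i.d. draws. Conversely, a Poisson number of i.i.d. draws has independent Poisson tallies.

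**Step 1. An ideal algorithm.** After Step 2 of Algorithm 1, the numbers of arrows $i\to j$ are independent $\mathrm{Poi}(aP_{ij}/2)$, including for $i=j$. So $\hat d$ has the required law. Given $R$, the heads of the arrows leaving $i$, listed in random order, are i.i.d. with law $T_{i\cdot}$.

In the ideal algorithm, when $U_i>R_i$ we add $U_i-R_i$ arrows with independent heads from this law. After Step 4 and given $R$, the counts are then independent Poisson with means
$$a^2R_iT_{ij}=a^3\hat d_id_jM_{ij}/2.$$
Let $N_j^*$ be the in-degrees at this point. Given $(R,N^*)$, the tails of the arrows entering $j$ are i.i.d. with law $(\hat d_iM_{ij}/b_j)_i$.

When $V_j>N_j^*$ we add $V_j-N_j^*$ arrows with tails from this law, adding nothing if $b_j=0$. Given $R$, the final counts are independent Poisson with means $a^4\hat d_i\hat d_jM_{ij}/(2b_j)$. Forgetting directions gives a network $A^*$ with mean $\tilde P$.

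**Step 2. Coupling.** Use the same $U$, $V$ and deletion coins in both algorithms. In Step 5, rank arrows by common i.i.d. uniform marks. Each arrow added in Step 3 changes the set selected in Step 5 by at most two arrows. Hence $\tilde A$ and $A^*$ differ in at most
$$2\sum_i(U_i-R_i)_++\sum_j(V_j-N_j^*)_+$$
edges.

Take $s=\epsilon/56$. If all $u_i\le1$, then
$$E\exp\Big(\sum_iu_iR_i\Big)\le\exp\Big(\frac a2\sum_id_i(u_i+u_i^2)\Big).$$
We have $E[e^{s(U_i-R_i)}\mid R]=e^{uR_i}$ with $u=a(e^s-1)-s$, and $u+u^2\le-\epsilon s+2s^2$.

Likewise $E[e^{s(V_j-N_j^*)}\mid R]=\exp(\sum_iu_iR_i)$ with
$$u_i=a^3(e^s-1)\mathbf 1\{i=j\}-a^2(1-e^{-s})T_{ij}.$$
Here $\sum_id_iu_i\le d_j(-\epsilon s/4+2s^2)$ and $\sum_id_iu_i^2\le5s^2d_j$. Consequently
$$Ee^{s(U_i-R_i)}\le e^{-c\epsilon^2d_i},\qquad Ee^{s(V_j-N_j^*)}\le e^{-c\epsilon^2d_j}.$$
Both claims follow from $\mathbf 1\{x>0\}\le e^{sx}$ and $x_+\le e^{sx}/s$. ∎

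### A.2 Proof of Theorem 3.2

We may assume that $\epsilon^{-1}\sqrt n\rho\log n$ is below a small constant. After Step 1 the arrows have the law $\mathcal E(P/2)$ defined before Lemma B.3.

Apply that lemma to Steps 2–3, with $m_i=d_i/2$ and $f_i(r)=ar$. Up to the stated error, $\hat d$ has its reference law. On $\Omega$, the arrows have conditional law $\mathcal E(Q')$ with
$$Q'_{ij}=a^2\hat d_id_jM_{ij}/2\le\rho.$$

Condition on $\hat d\in\Omega$ and reverse all arrows. The row sums become $m_j'=a^2d_jb_j/2\ge d_j/3$. Steps 4–5 are the operation of Lemma B.3 with the constant function $f_j=a^4\hat d_j/2$. Its hypothesis holds because
$$\frac{f_j}{am'_j}=\frac{a\hat d_j}{d_jb_j}\le1-\frac\epsilon2.$$
Up to the same error, the final arrows have law $\mathcal E(Q'')$, where
$$Q''_{ij}=Q'_{ij}f_j/m_j'=a^4\hat d_i\hat d_jM_{ij}/(2b_j).$$
Since $Q''_{ij}+Q''_{ji}=\tilde P_{ij}$, forgetting directions gives the reference law. The term $\mathbb Q(\Omega^c)$ is absorbed because $\rho\ge1/n$. ∎

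### A.3 Proof of Theorem 3.3

By Theorems 3.1 and 3.2, it suffices to work under $\mathbb Q$. The first two claims of part (1) hold on $\Omega$ by (3.1).

Next, $b_j-1=\sum_iM_{ij}(\hat d_i-d_i)$ is a centered weighted sum of independent Poisson variables. With $\bar M=\max M_{ij}$, its weights and its variance are at most $2\bar M/a$. Also $\bar M\log n\le\log n/d_{\min}\le1$. Bernstein's inequality gives $\max_j|b_j-1|\le C(\bar M\log n)^{1/2}$ w.p.a.1, which proves the third claim.

For part (2), let $S=\sum_jd_j(b_j-1)^2$. Since $\mathrm{Var}(\hat d_i)=2d_i/a$, we have $ES=2\kappa/a$. On $\Omega$, the mean $P^0_{ij}=a^4\hat d_i\hat d_jM_{ij}$ is at most $P_{ij}$. For both edge types, the second moment of $d\mathbb Q/d\mathbb Q^0$ under $\mathbb Q^0$, given $\hat d\in\Omega$, is at most
$$\exp\Big(2\sum_{i\le j}\frac{(\tilde P_{ij}-P^0_{ij})^2}{P^0_{ij}}\Big)\le e^{CS},$$
where terms with $P^0_{ij}=0$ vanish. By the Cauchy–Schwarz inequality, every event $E$ and every $x>0$ satisfy
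$$\mathbb Q(E)\le n^{-2}+\frac{2\kappa}{ax}+e^{Cx}\,\mathbb Q^0(E)^{1/2}.$$
Let $n\to\infty$ and then $x\to\infty$. ∎

### A.4 Proofs of Theorems 3.4–3.6

**Theorem 3.4.** On $\Omega$ we have $t\le\min_i\hat d_i$. Algorithm 2 therefore turns the mean $a^4\hat d_i\hat d_j\tilde M_{ij}$ into $a^4t^2\tilde M_{ij}$, and likewise with $M$ in place of $\tilde M$. Randomized maps do not increase total variation, and they preserve contiguity. Apply Theorems 3.1–3.3. ∎

**Theorem 3.5.** After the preliminary deletion we may assume $\rho_n=O(n^{-2/3})$. Assumptions 1 and 2 then hold for large $C_3$. With $W_{kn}=\sum_lH_{kl}n_l/n$, the block values of $M$ are
$$M_{kl}=\frac{H_{kl}}{n^2\rho_nW_{kn}W_{ln}}.$$
By Theorem 3.3(1), w.p.a.1 the block matrix $a^4t^2\tilde M$ equals $\rho'_nH_n$. Here $\rho'_n=a^4t^2/(n^2\rho_n)\in[c\rho_n,C\rho_n]$, and $H_n$ lies within a deterministic $o(1)$ distance of $H^\circ$.

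Consistency along every sequence implies uniform consistency over these sets of block matrices. The first claim follows from Theorem 3.4(1). If $n_k=n\pi_k$, the block matrix under $\mathbb Q^0$ is exactly $\rho_n'H^\circ$, and we use Theorem 3.3(2). ∎

**Theorem 3.6.** Let $p^*$ be computed like $\hat p$, but from the true partition. The two can be coupled to agree w.p.a.1. Any mixture of SBMs with labels $z$ is invariant under the permutations used for $p^*$. Under such a mixture, $G,G_1,\dots,G_L$ are exchangeable and $p^*$ is exactly uniform. Apply Theorem 3.4(1). ∎

### A.5 Proof of Theorem 3.7

Let $D_i$ be the degree of $i$ in $A$, with loops counted twice.

**Part (1).** Note that $d\le d_i\le4d$. Put
$$\omega=(\log n)^{1/8},\qquad s=\omega^2\sqrt d,\qquad h=1/(\omega\sqrt d).$$

*Step 1. Degrees far above their means cannot be located.* Let $E_i=\{\theta_i\le2-h,\ D_i\ge d_i+s\}$. The derivative of the log-likelihood in $\theta_i$ is $(D_i-d_i)/\theta_i$. Raising $\theta_i$ by $h$ raises $d_i$ by at most $4dh\le s/2$. On $E_i$, this shift therefore multiplies the posterior density by at least $e^{hs/4}$. Hence
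$$\Pr(E_i\mid A)\le e^{-\omega/4}.\tag{A.1}$$

*Step 2. The output must contain such degrees.* Let $\tilde D_i$ be the output degrees and $N=\sum_i\tilde D_i$. If $N<\sqrt n\,d$, almost all edges have been deleted, so we work on the complementary event.

Put $\tilde p_i=\tilde\theta_i/\sum_j\tilde\theta_j$ and $x_i=N\tilde p_i$. Under the approximating law and given $(\theta,\tilde\theta,N)$, the vector $\tilde D$ is multinomial$(N,\tilde p)$. Let $\mathcal W$ be the set of nodes whose randomized upper-tail $p$-value under $\mathrm{Bin}(N,\tilde p_i)$ is at most $n^{-1/2}$. The map can compute $\mathcal W$ without knowing $\theta$. Define
$$J=\{i:x_i+\tfrac12\sqrt{x_i\log n}\ge d_i+s+1\},\qquad J'=\{i\in J:\theta_i\le2-h,\ \tilde p_i\le1/4\}.$$

Under the approximating law, each node lies in $\mathcal W$ with conditional probability $n^{-1/2}$. These events are negatively correlated, because the multinomial law is negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, w.p.a.1,
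$$|\mathcal W|\le2\sqrt n,\qquad|\mathcal W\cap J'|\ge|J'|/\sqrt n-n^{1/3}.\tag{A.2}$$
The same is then true under the actual law.

Let $i\in J'$ and $k=\lceil d_i+s\rceil\le N$. If $k\le x_i$, then $\Pr(\mathrm{Bin}(N,\tilde p_i)\ge k)\ge1/2$. Otherwise we use the inequality of Slud (1977): for $p\le1/4$ and $Np\le k\le N$,
$$\Pr(\mathrm{Bin}(N,p)\ge k)\ge1-\Phi\big((k-Np)/\sqrt{Np(1-p)}\big),$$
where $\Phi$ is the standard normal distribution function. It gives a tail of at least $1-\Phi(\sqrt{(\log n)/3})>n^{-1/2}$.

So every $i\in\mathcal W\cap J'$ has $D_i\ge\tilde D_i\ge k$, and $E_i$ occurs. By (A.1), Markov's inequality and (A.2), we get $|J'|=o_p(n)$. Since $h\to0$, also $|J|=o_p(n)$.

*Step 3. Counting edges.* For $i\notin J$ and large $n$, either $x_i\le d_i/2$ or $x_i\le d_i-\frac14\sqrt{d\log n}$. Also $x_i\le4(4d+s+1)^2/\log n$, which is $o(d)$ if $d=o(\log n)$.

The multinomial law gives $\sum_{i\notin J}\tilde D_i=\sum_{i\notin J}x_i+O_p(\sqrt{nd})$. By the Cauchy–Schwarz inequality,
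$$\sum_{i\in J}\tilde D_i\le\sum_{i\in J}D_i\le\sum_{i\in J}d_i+o_p(n\sqrt d).$$
Comparing the total with $\sum_iD_i=\sum_id_i+O_p(\sqrt{nd})$ proves both claims.

**Part (2).** Suppose that such a map exists, with output $G$. Draw all $z_i$ and $\theta_i$ independently and uniformly. W.p.a.1, each of the four classes has $(1/4+o(1))n$ nodes.

Let $k=\lceil Ld\rceil$ for a constant $L$ chosen below, and let $\mathcal W$ be the set of nodes of degree $k$ in $G$. Call $i\in\mathcal W$ *wrong* if at most half of its neighbors in $G$ share its label. Let $N$ be the number of wrong nodes.

*Step 1. Properties of an SBM.* Under the approximating law, condition on $(z,\theta,F)$. For counts up to $k=o(\log n)$, the binomial probabilities of a node's neighbor counts are within a factor $1+o(1)$ of Poisson probabilities.

Thus $\Pr(i\in\mathcal W)=n^{-o(1)}$, and this probability depends on $i$ only through $z_i$. Given $i\in\mathcal W$, node $i$ is wrong with probability at most $2e^{-c_\gamma k}$, by Hoeffding's inequality. Here $c_\gamma>0$ does not depend on $L$.

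One edge changes the size of the intersection of $\mathcal W$ with a fixed set by at most two. By the Efron–Stein inequality, that size has variance $O(nd)$. Chebyshev's and Markov's inequalities show that, with probability at least $0.9-o(1)$,
$$|\mathcal W|\ge\sqrt n,\qquad\#\{i\in\mathcal W:\theta_i=1\}\ge|\mathcal W|/3,\qquad N\le x:=40e^{-c_\gamma k}|\mathcal W|.\tag{A.3}$$
The same holds under the actual law.

*Step 2. Nodes of high input degree.* Given $(A,G)$, the pair $(z,\theta)$ has its posterior law given $A$. Changing $\theta_i$ from 2 to 1 multiplies the likelihood by at most $2^{-D_i}e^{Cd}$. Choose an absolute constant $L'$ such that this is at most $0.01$ whenever $D_i>L'd$.

By Markov's inequality, outside an event of probability $0.06$, fewer than $|\mathcal W|/6$ nodes of $\mathcal W$ have both $\theta_i=1$ and $D_i>L'd$. Then (A.3) forces the set $\mathcal W_2=\{i\in\mathcal W:D_i\le L'd\}$ to have at least $|\mathcal W|/6$ elements.

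*Step 3. Nodes of low input degree.* Flipping $z_i$ for $i\in\mathcal W_2$ changes the posterior weight by a factor of at most $\Gamma=3^{L'd}e^{Cd}$. If $i$ was not wrong it becomes wrong, and $N$ changes by at most $k+1$. Summing over $i\in\mathcal W_2$ gives
$$(|\mathcal W_2|-x)\Pr(N\le x\mid A,G)\le\Gamma\,E[N\mathbf 1\{N\le x+k+1\}\mid A,G]\le\Gamma(x+k+1).$$

Suppose that $|\mathcal W|\ge\sqrt n$ and $|\mathcal W_2|\ge|\mathcal W|/6$. For large $L$ we have $x\le|\mathcal W|/12$, so
$$\Pr(N\le x\mid A,G)\le12\Gamma\big(40e^{-c_\gamma k}+(k+1)/\sqrt n\big).$$
This is at most $0.1$ for large $L$ and $n$. Therefore (A.3) has probability at most $0.16$, a contradiction.

**Part (3).** Let $P=p(\iota\iota^\top+\xi/2)$, where $\xi$ is a symmetric matrix of independent random signs. Averaged over $\xi$, the input has the same law as for $P=p\iota\iota^\top$. It suffices to separate the two target laws by one statistic, uniformly over a set of $\xi$ whose probability tends to one.

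Write $d_i=np(1+\eta_i)$. W.p.a.1,
$$\|\eta\|_\infty\le\sqrt{\log n/n},\qquad|\iota^\top\eta|\le\log n,\qquad\|\xi\|\le3\sqrt n.$$
These bounds imply $\|T\eta\|=O(\log n/\sqrt n)$. The $i$-th row sum of the target mean is $\gamma np\{1-(T\eta)_i+O(\log n/n)\}$.

Let $\Delta$ be the target mean minus $\gamma p\iota\iota^\top$, with its diagonal set to zero. Then $\|\Delta\iota\|=O(p\sqrt n\log n)$ and $\|\Delta\|_F^2\sim\gamma^2n^2p^2/4$. Consider
$$S=\sum_i\ \sum_{j<k,\ j,k\ne i}(G_{ij}-\gamma p)(G_{ik}-\gamma p).$$
Under this target,
$$ES=\tfrac12\big(\|\Delta\iota\|^2-\|\Delta\|_F^2\big)\sim-\gamma^2n^2p^2/8.$$
Separating the quadratic and linear terms in the centered edges gives
$$\mathrm{Var}\,S\le Cn^3p^2+Cp\big(n\|\Delta\iota\|^2+\|\Delta\|_F^2\big)=O(n^3p^2).$$
For constant $P$, the statistic has mean zero and the same variance bound. Since $n^2p^2\gg n^{3/2}p$, it separates the targets. ∎

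## B Technical lemmas

The first lemma is a local Poisson approximation of standard type.

**Lemma B.1.** *Let $N$ be a sum of independent Bernoulli$(q_j)$ variables with mean $\lambda$. Suppose that $\bar q=\max_jq_j\le1/5$ and $\lambda\bar q\le1$. For integers $\ell\ge1$ with $|\ell-\lambda|\le\lambda/2$,*
$$\Big|\frac{\Pr(N=\ell)}{\mathrm{Poi}_\lambda(\ell)}-1\Big|\le C\bar q\Big(1+\frac{(\ell-\lambda)^2}{\lambda}\Big).$$

*Proof.* On the circle $w=(\ell/\lambda)e^{\mathrm i\phi}$, $|\phi|\le\pi$, we have $|q_j(w-1)|\le1/2$. Expanding logarithms gives
$$\prod_j\{1+q_j(w-1)\}=e^{\lambda(w-1)}\{1+O(\lambda\bar q|w-1|^2)\}.$$
Also $|w-1|^2\le2(\ell/\lambda-1)^2+2\phi^2$. By Stirling's formula,
$$|e^{\lambda(w-1)}w^{-\ell}|\le C\sqrt\ell\,\mathrm{Poi}_\lambda(\ell)\,e^{-c\ell\phi^2}.$$
Cauchy's formula for the coefficient of $w^\ell$ bounds the relative error by $C\lambda\bar q\{(\ell/\lambda-1)^2+1/\ell\}$. ∎

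The next lemma treats one node.

**Lemma B.2.** *Fix $C_0$. There are $C,c>0$ with the following property. Suppose that $\mu\ge C\epsilon^{-2}\log n$, $\mu\rho\le c$, and $p_1,\dots,p_n\in[0,2\rho]$ satisfy*
$$\Big|\sum_jp_j-\mu\Big|\le C_0\rho\sqrt{\mu\log n}.\tag{B.1}$$
*Let $f\ge0$ satisfy $f(r)\le(1-\epsilon/2)\mu$ for $r\le(1+\epsilon/8)\mu$. Define two laws of a pair $(R,S)$.*

- *Under $\pi$, a set $X$ contains each $j$ independently with probability $p_j$, and $R=|X|$. Then $U\sim\mathrm{Poi}(f(R))$, and $S$ is a uniform subset of $X$ of size $\min(U,R)$.*
- *Under $\nu$, $R\sim\mathrm{Poi}(\mu)$. Given $R=r\le(1+\epsilon/8)\mu$, the set $S$ contains each $j$ independently with probability $p_jf(r)/\mu$. For larger $r$ its law is arbitrary.*

*There is a set $\mathcal G$ with $\pi(\mathcal G^c),\nu(\mathcal G^c)\le n^{-3}$ on which $|\pi/\nu-1|\le C\rho\log n$.*

*Proof.* **Step 1. The set $\mathcal G$.** Write $k=|S|$, $x=f(r)/\mu$ and $\sigma=C'\sqrt{\mu\log n}$ for a large constant $C'$. Taking $C$ large ensures $\sigma\le\epsilon\mu/100$. Let $\mathcal G$ consist of the pairs $(r,S)$ of positive $\nu$-mass with
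$$|r-\mu|\le\sigma,\qquad|k-x\mu|\le\sigma,\qquad\Big|\sum_{j\in S}p_j-x\sum_jp_j^2\Big|\le C'\rho\sigma.$$

Under $\nu$, all three conditions hold with the required probability by Bernstein's inequality. Under $\pi$, the same is true of the first two, and of the relation $\sum_{j\in X}p_j=\sum_jp_j^2+O(\rho\sigma)$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\sum_{j\in S}p_j=(k/r)\sum_{j\in X}p_j+O(\rho\sigma).$$
Since $k/r=x+O(\sigma/\mu)$ and $\sum_jp_j^2=O(\rho\mu)$, the third condition follows.

**Step 2. An exact formula.** On $\mathcal G$ put $y=1-x\ge\epsilon/2$ and $\ell=r-k$. Then $|\ell-y\mu|\le2\sigma$, so $\ell\ge1$ and $U=k$. Writing $[w^\ell]$ for the coefficient of $w^\ell$,
$$\pi(r,S)=\frac{\mathrm{Poi}_{x\mu}(k)}{\binom rk}\prod_{j\in S}p_j\cdot[w^\ell]\prod_{j\notin S}(1-p_j+p_jw),$$
$$\nu(r,S)=\mathrm{Poi}_\mu(r)\prod_{j\in S}(xp_j)\prod_{j\notin S}(1-xp_j).$$
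Let $q_j=yp_j/(1-xp_j)$, so that $1-p_j+yp_jw=(1-xp_j)(1-q_j+q_jw)$. Dividing the two displays gives
$$\frac{\pi(r,S)}{\nu(r,S)}=\frac{\Pr(N=\ell)}{\mathrm{Poi}_{y\mu}(\ell)},$$
where $N$ is a sum of independent Bernoulli$(q_j)$ variables over $j\notin S$.

**Step 3. Estimation.** The mean $\lambda$ of $N$ satisfies
$$\lambda/y=\sum_jp_j+x\sum_jp_j^2-\sum_{j\in S}p_j+O(\rho^2\mu)=\mu+O(\rho\sigma).$$
Thus $\lambda=y\mu(1+u)$ with $u=O(\rho\sigma/\mu)$, and $|\ell-\lambda|\le3\sigma\le\lambda/2$. Since $\bar q\le4y\rho$, Lemma B.1 gives
$$\Pr(N=\ell)/\mathrm{Poi}_\lambda(\ell)=1+O(\rho\log n).$$
Finally,
$$\log\frac{\mathrm{Poi}_\lambda(\ell)}{\mathrm{Poi}_{y\mu}(\ell)}=\ell\log(1+u)-y\mu u=O(\sigma|u|+\mu u^2)=O(\rho\log n).\qquad∎$$

For a matrix $Q$ with entries in $[0,1/2]$, let $\mathcal E(Q)$ be the following law. Independently for each pair $i<j$, there is an arrow $i\to j$ with probability $Q_{ij}$, an arrow $j\to i$ with probability $Q_{ji}$, and otherwise no arrow. The two arrows never occur together.

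**Lemma B.3.** *Let $Q$ have entries in $[0,\rho]$, $\rho\le1/2$, and row sums $m_i\ge C\epsilon^{-2}\log n$ for a large $C$. Let $f_i\ge0$ satisfy $f_i(r)\le(1-\epsilon/2)am_i$ for $r\le(1+\epsilon/8)am_i$.*

*Starting from $\mathcal E(Q)$, retain each arrow with probability $a$, and let $R_i$ be the out-degrees. Then retain a uniform set of $\min(U_i,R_i)$ arrows leaving each $i$, where $U_i\sim\mathrm{Poi}(f_i(R_i))$.*

*The joint law of $R$ and the remaining arrows is within $C\epsilon^{-1}\sqrt n\rho\log n$ in total variation of the following law. The $R_i$ are independent $\mathrm{Poi}(am_i)$, and given $R$ the arrows have law $\mathcal E(Q')$ with*
$$Q'_{ij}=Q_{ij}\min\{1,f_i(R_i)/m_i\}.$$

*Proof.* We may assume that the claimed bound is small. Then $m_i\rho\le n\rho^2$ is small, and $\delta=C\rho\log n$ satisfies $n^{-1}\le\delta\le\epsilon$.

**Step 1. One node at a time.** Perform both deletions on the arrows leaving node 1, then on those leaving node 2, and so on. Let $\mathbb Q_i$ be the law under which $R_1,\dots,R_i$ are independent Poisson as above, and the arrows follow $\mathcal E(Q^{(i)})$. Here $Q^{(i)}$ has its first $i$ rows from $Q'$ and its other rows from $Q$.

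Fix $i$. Let $Y$ consist of $R_1,\dots,R_{i-1}$ and all arrows not leaving $i$. It has the same law under $\mathbb Q_{i-1}$ and $\mathbb Q_i$. Under $\mathbb Q_{i-1}$ and given $Y$, the arrows leaving $i$ are independent. After the first deletion their probabilities are
$$p_j=\frac{aQ_{ij}\mathbf 1\{j\ne i,\ j\not\to i\}}{1-Q^{(i-1)}_{ji}}\le2\rho.$$
Call $Y$ *regular* if (B.1) holds with $\mu=am_i$. Let $S$ be the set of heads of the retained arrows leaving $i$. For regular $Y$, the operation at $i$ gives $(R_i,S)$ the law $\pi$ of Lemma B.2. The conditional law of $(R_i,S)$ under $\mathbb Q_i$ is $\nu$.

For the analysis, we modify the process in two ways.

- If $Y$ is not regular, replace $(R_i,S)$ by a fresh draw from $\nu=\mathbb Q_i(\cdot\mid Y)$.
- If $Y$ is regular but $(R_i,S)\notin\mathcal G$, do the same and set $\chi_i=1$.

In all other cases put $\chi_i=0$.

Let $\pi^*$ be the conditional law of $(R_i,S,\chi_i)$ given $Y$ when the modified step is applied to $\mathbb Q_{i-1}$. Let $g$ be the density of its $(R_i,S)$-marginal with respect to $\nu$. If $Y$ is not regular, then $g=1$. If $Y$ is regular, then $|g-1|\le\delta$ on $\mathcal G$ and $g\le n^{-3}$ off $\mathcal G$. In both cases,
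$$0\le g\le1+\delta,\qquad E_\nu g=1,\qquad E_\nu(g-1)^2\le2\delta^2,\qquad\pi^*(\chi_i=1)\le n^{-3}.$$
The second derivative of $g\mapsto g^{1+1/\epsilon}$ is at most $C/\epsilon^2$ on $[0,1+\delta]$. Taylor's formula therefore gives
$$E_{\pi^*}[g^{1/\epsilon}e^{\chi_i}]\le E_\nu g^{1+1/\epsilon}+Cn^{-3}\le1+C\delta^2/\epsilon^2.\tag{B.2}$$

**Step 2. Deletion contracts entropy.** Let $\alpha$ be any law on $\{0,1\}^n$ and $\beta$ a product law. Independent deletion with retention probability $a$ reduces $\mathrm{KL}(\alpha\|\beta)$ to at most $a\,\mathrm{KL}(\alpha\|\beta)$. This is a form of Shearer's inequality.

Indeed, the result of the deletion is a function of $(J,X_J)$, where $J$ contains each index independently with probability $a$. By the chain rule and convexity,
$$\mathrm{KL}(\alpha_J\|\beta_J)\le\sum_{j\in J}E_\alpha\,\mathrm{KL}\big(\alpha(X_j\in\cdot\mid X_1,\dots,X_{j-1})\,\|\,\beta_j\big).$$
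Averaging over $J$ proves the claim.

**Step 3. The errors add in squares.** Let $\mathbb P_i$ be the law of the modified process after node $i$, and let $\mathcal D_i=\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)$. Then $\mathcal D_0=0$.

Write $\mathcal D_{i-1}=\mathcal D^Y+h$. Here $\mathcal D^Y$ is the divergence between the laws of $Y$, and $h$ is the mean conditional divergence of the arrows leaving $i$. By Step 2 and data processing, the conditional law of $(R_i,S,\chi_i)$ in the modified process has mean divergence at most $ah$ from $\pi^*$. Hence
$$\mathcal D_i\le\mathcal D^Y+ah+E\log g.$$
Apply the entropy inequality $E_\alpha\varphi\le\mathrm{KL}(\alpha\|\beta)+\log E_\beta e^\varphi$ conditionally on $Y$, with $\beta=\pi^*$ and $\varphi=\epsilon^{-1}\log g+\chi_i$. By (B.2),
$$E\log g+\epsilon E\chi_i\le\epsilon h+C\delta^2/\epsilon.$$
Since $a+\epsilon=1$, these two inequalities give
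$$\mathcal D_i+\epsilon E\chi_i\le\mathcal D_{i-1}+C\delta^2/\epsilon.$$
Summing over $i$ and using Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\le C\sqrt{n\delta^2/\epsilon},\qquad\sum_iE\chi_i\le Cn\delta^2/\epsilon^2.\tag{B.3}$$

**Step 4. The modification is rarely used.** At node $i$,
$$\frac1a\sum_jp_j-m_i=-Q_{ii}-\sum_{j\ne i}\frac{Q_{ij}}{1-Q^{(i-1)}_{ji}}\Big(\mathbf 1\{j\to i\}-Q^{(i-1)}_{ji}\Big).$$
The terms with $j>i$ are functions of the initial state, whose law is $\mathbb Q_0$. The terms with $j<i$ are functions of the final state, because arrows leaving $j$ are not changed after step $j$.

Under $\mathbb Q_0$ the first group, and under $\mathbb Q_n$ given $R$ the second group, consists of independent centered variables. They are bounded by $2\rho$ and have total variance at most $4\rho^2m_i$. By Bernstein's inequality with $C_0$ large, the probability that some $Y$ is not regular is at most $n^{-2}+\mathrm{TV}(\mathbb P_n,\mathbb Q_n)$.

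The original and modified processes agree unless some $Y$ is not regular or some $\chi_i=1$. Together with (B.3), this proves the lemma. ∎
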